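# Cutting Quantum Circuits with Classical Shadows: A Tight $6^k$ Law for Pauli Cuts and Fewer Runs for Two Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-to-classical-to-quantum (QCQC) method of Honjani and Heidari replaces $k$ quantum wires by Pauli measurements and re-preparations, at a cost of $9^k$ circuit runs. We determine the optimal cost of such replacements in arbitrary circuits. Suppose a circuit is cut into $K$ black-box fragments, each touching at most $k$ cut wires, in any geometry. With Pauli preparations and measurements, $\Theta(K^2 6^k/\epsilon^2)$ runs are sufficient, and in the worst case necessary, to estimate the mean of a bounded function of the output within $\epsilon\le 1/8$. The upper bound needs no ancillas, adaptivity or communication, while the lower bound allows adaptivity and communication.

For two fragments, we also show that ancillas and adaptive joint measurements beat the optimal quasiprobability overhead. Any $k$ wires or CNOT gates, at any times and in either direction, can be cut with $O(2^{3k/2}/\epsilon^2)$ runs instead of $O(4^k/\epsilon^2)$. For general two-qubit gates at constant accuracy, the overhead falls from $\Gamma^2$ to $\Gamma^{3/2}$, where $2\Gamma-1$ is the optimal quasiprobability norm. These bounds count runs. Classical post-processing and the joint measurements can take exponential time.

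## I. Introduction

Classical shadow tomography (CST) turns copies of an unknown state into a classical record from which expectation values can be predicted [2]. Honjani and Heidari [1] proposed making the predictions on a quantum computer. Their QCQC method prepares states from the record and feeds them to a circuit that measures the observable. With Pauli measurements, a $k$-local observable costs about $4^k$ copies and $9^k$ runs of that circuit.

QCQC thus replaces quantum wires by a classical link. The same replacement, made at many places in a large circuit, is known as circuit cutting [3]. Its standard tool is a quasiprobability decomposition (QPD), which writes the cut operations as a signed mixture of local ones. The overhead in runs is the squared $\ell_1$ norm of the coefficients.

The best norms are known. For $k$ wires the overhead is $16^k$ without classical communication. With communication it is $9^k$ when the wires are cut one by one, and $\Theta(4^k)$ when they are cut jointly [4], [5]. Cutting $k$ CNOT gates jointly also costs $\Theta(4^k)$ [6], and general two-qubit gates cost $\Theta(\Gamma^2)$, with $\Gamma$ defined in Section III-C [7], [8]. These figures remain the benchmark in current work [9].

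An optimal norm, however, is not a lower bound on the number of runs, as Harrow and Lowe point out [8]. A QPD uses each measurement record once, whereas QCQC uses each record many times. We take this reuse to its limit and ask how many runs are really needed. For two fragments and constant accuracy, the results are as follows.

| Operations at the cuts | QPD overhead | This paper |
|---|---|---|
| Pauli, without communication | $16^k$ | $6^k$, optimal |
| Pauli, with communication | $9^k$ | $6^k$, optimal |
| Joint, for wires and CNOT gates | $4^k$ | $2^{3k/2}$ |
| Joint, for general two-qubit gates | $\Gamma^2$ | $\Gamma^{3/2}$ |

For Pauli cuts we treat any number of fragments. If fragment $v$ has $a_v$ incoming and $b_v$ outgoing cut wires, then

$$O\Big(\epsilon^{-2}\Big(\sum_v \sqrt{6^{a_v}5^{b_v}}\Big)^2\Big)$$

runs suffice, even when the fragments exchange qubits back and forth (Theorem 1). A lower bound for black-box fragments matches the resulting $K^26^k/\epsilon^2$ in all three parameters (Theorem 2). In particular, communication does not help Pauli cutting in the worst case, and the optimal base for Pauli QCQC is $6$ (Corollary 1). Even adaptively chosen product states cannot lower the base below $3+\sqrt5\approx5.24$ (Theorem 3).

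The last two rows are Theorems 4 and 5. They use ancillas and measurements whose gate count can be exponential, and we do not prove that their exponent is optimal. Both sets of upper bounds rest on the time ordering of the uncut circuit.

### A. Other related works

Peng et al. [3] already gave, for product observables, a cost exponential in a contraction parameter of the fragment graph rather than in the number of cuts. Fragments have been reconstructed by tomography [10] and by classical shadows [11]. The estimator in Section III-A is essentially that of [11]. What is new there is its sharp variance bound and its optimality.

Lowe et al. [12] cut parallel wires with randomized measurements. Harrow and Lowe [8] obtained $O(2^kr)$ runs for parallel wires when the observable has rank $r\le2^k$. Harada et al. [13] cut rooted trees with $L$ edges of dimension $d$ in $\tilde O(d^3L^3/\epsilon^2)$ runs, using adaptively chosen bases. Their bound is better than ours on trees of high degree, and it gives $8^k$ for two fragments.

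Two-fragment cutting is related to distributed inner product estimation [14], including its Pauli versions [15], [16]. Those results concern arbitrary states and do not use a time ordering. The scale $6^{-k/2}$ also appears as the radius of the separable ball of $k$ qubits [17]. Section III-C borrows the Fuchs–Caves operator [18] and the random sparsification of [19].

## II. Preliminaries and Model Formulation

**Notations:** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Pure states are identified with their projectors, and CP means completely positive.

### A. Problem Formulation

A circuit is a time-ordered sequence of preparations, channels and measurements joined by wires. Its operations are divided among $K\ge2$ *fragments*. A wire is *cut* if its ends lie in different fragments. Wires are qubits unless stated otherwise, and the directed graph of fragments may contain cycles.

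With its cut wires left open, fragment $v$ is an instrument $\{\mathcal E_{v,x_v}\}$ from its incoming to its outgoing wires, with classical output $x_v$. A *run* executes one fragment once, on inputs chosen by the protocol. No quantum information passes between runs. The fragments are black boxes, known to the protocol only through runs.

**Problem 1 (Circuit cutting).** Given the wiring, a function $f$ with values in $[-1,1]$, and $\epsilon\in(0,1)$, estimate the mean $\theta=\mathbb E f(x_1,\dots,x_K)$ in the uncut circuit within $\epsilon$, with probability at least $2/3$, using as few runs as possible.

Taking a median reduces the failure probability to $\delta$ at a factor $O(\log(1/\delta))$ in cost. A *Pauli protocol* feeds each incoming wire one of the six Pauli eigenstates and measures each outgoing wire in a Pauli basis. Its choices may depend on all earlier data from all fragments.

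We will place linear maps on the wires of a circuit. The Born rule then assigns each output a *weight* that is multilinear in these maps. The weights are nonnegative if all the maps are CP, and they sum to one if all are channels.

### B. Classical Shadow Tomography

Let $q$ be a power of two, let $s$ be a uniformly random stabilizer state in dimension $q$, and put $\hat s=(q+1)s-\mathbb I$. A random Clifford measurement of $\rho$ returns $s$ with density $q\operatorname{tr}(s\rho)$, and $\hat s$ is the resulting snapshot. For $q=2$ this is a random Pauli measurement.

Stabilizer states form a 3-design [20]. That is, for $j\le3$, $\mathbb E s^{\otimes j}$ is the sum of the permutations of the $j$ factors divided by $q(q+1)\cdots(q+j-1)$. In particular,

$$\mathbb E_s\big[q\operatorname{tr}(sX)\,\hat s\big]=X=\mathbb E_s\big[q\operatorname{tr}(\hat sX)\,s\big].\tag{1}$$

For a snapshot of any state and Hermitian $O$, the variance of $\operatorname{tr}(\hat sO)$ is at most $3\|O\|_2^2$ [2]. Adding the squared mean, and splitting a general matrix $O$ into Hermitian and anti-Hermitian parts, gives

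$$\mathbb E\,|\operatorname{tr}(\hat sO)|^2\le4\|O\|_2^2.\tag{2}$$

For random Pauli measurements and a $k$-qubit observable, the variance is at most $4^k\|O\|^2$ [2]. Finally, for $\eta\le1$, $O(D/\eta^2)$ single-copy measurements estimate a $D$-dimensional state within $\eta$ in operator norm with probability $0.99$ [21].

## III. Main Results

We first analyze cuts made with random Pauli or Clifford measurements, then prove optimality in the Pauli case. Section III-C treats joint measurements.

### A. Cutting with Pauli and Clifford Measurements

In this subsection a cut wire $e$ may have any dimension $q_e$ that is a power of two. Thus qubits that cross together may be treated as one wire. Define

$$\alpha_e=q_e(q_e+1),\qquad\beta_e=\alpha_e-1,\qquad w_v=\prod_{e\text{ into }v}\alpha_e\prod_{e\text{ out of }v}\beta_e .$$

For qubits, $w_v=6^{a_v}5^{b_v}$.

Run fragment $v$ independently $N_v$ times. In each run, feed every incoming wire a uniformly random stabilizer state $t_e$, and make a random Clifford measurement on every outgoing wire, with result $s_e$. The *record* $r_v$ consists of $x_v$ and these labels. Relative to uniform labels, it has density

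$$\operatorname{tr}\Big[\Big(\bigotimes_{e\text{ out of }v}q_es_e\Big)\,\mathcal E_{v,x_v}\Big(\bigotimes_{e\text{ into }v}t_e\Big)\Big].\tag{3}$$

Given one record from each fragment, set

$$h(r_1,\dots,r_K)=f(x_1,\dots,x_K)\prod_e\kappa(s_e,t_e),\qquad \kappa(s,t)=q\operatorname{tr}(\hat s\hat t).$$

For qubits, $\kappa$ is $10$ for equal states, $-8$ for orthogonal states, and $1$ otherwise. The estimate $\hat\theta$ is the average of $h$ over all $\prod_vN_v$ combinations of records.

For a set $S$ of fragments, let $h_S=\mathbb E[h\mid(r_v)_{v\in S}]$. Write $x$ for the outputs inside $S$ and $y$ for those outside. Let $\{\mathcal F_y\}$ be the instrument formed by the fragments outside $S$, with the wires among them restored. The first lemma shows, in particular, that $\hat\theta$ is unbiased.

**Lemma 1.** *For every $S$,*

$$h_S=\prod_{e\text{ inside }S}\kappa(s_e,t_e)\;\sum_yf(x,y)\operatorname{tr}\Big[\Big(\bigotimes_{e\text{ into }S}q_e\hat t_e\Big)\mathcal F_y\Big(\bigotimes_{e\text{ out of }S}\hat s_e\Big)\Big].$$

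*In particular, $\mathbb E\hat\theta=h_\emptyset=\theta$.*

*Proof.* The product of the densities (3) over $v\notin S$ is the weight of $y$ in the following modification of the subcircuit outside $S$. Each of its internal cut wires carries $X\mapsto q\operatorname{tr}(sX)\,t$. Each wire from $S$ is fed $t$, and each wire to $S$ ends in the effect $qs$.

Multiply by the kernels and average over the labels held outside $S$. By (1),

$$\mathbb E_{s,t}[\kappa(s,t)\,q\operatorname{tr}(sX)\,t]=X,\qquad\mathbb E_t[\kappa(s,t)\,t]=\hat s,\qquad\mathbb E_s[\kappa(s,t)\,qs]=q\hat t.$$

Multilinearity gives the formula. ∎

Squaring $h_S$ produces three kinds of wire maps:

$$\Lambda^{\rm int}(X)=\mathbb E_{s,t}\big[q\operatorname{tr}(sX)\,\kappa(s,t)^2\,t\big],\qquad\Lambda^{\rm out}(X)=\mathbb E_s\big[q\operatorname{tr}(sX)\,\hat s\otimes\hat s\big],$$

$$\Lambda^{\rm in}(Y)=\mathbb E_t\big[q^2\operatorname{tr}(Y(\hat t\otimes\hat t))\,t\big].$$

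We also use $\Lambda^0(Y)=\operatorname{tr}(Y)\,\mathbb I$, which has the same domain and range as $\Lambda^{\rm in}$. Say that a map has *cost* $c$ if it equals $\Lambda_+-\Lambda_-$, where $\Lambda_\pm$ are CP and $\Lambda_++\Lambda_-$ is $c$ times a channel.

**Lemma 2.** *The maps $\Lambda^{\rm int}$, $\Lambda^{\rm out}$ and $\Lambda^{\rm in}+\Lambda^0$ have costs $\alpha\beta-q$, $\beta$ and $\alpha$, respectively.*

*Proof.* The map $\Lambda^{\rm int}$ is CP. For Hermitian $H$ of trace one, the second moment of $t$ gives

$$\mathbb E_t[(q\operatorname{tr}(H\hat t))^2]=\alpha\operatorname{tr}H^2-q.$$

Since $\operatorname{tr}\hat s^2=\beta$, we get $\mathbb E_t\kappa(s,t)^2=\alpha\beta-q$ for every $s$. This proves the first claim.

Let $P_\pm$ project onto the symmetric and antisymmetric subspaces, and put $L(X)=\operatorname{tr}(X)\,\mathbb I+X\otimes\mathbb I+\mathbb I\otimes X$. The operator $L(X)$ commutes with $P_\pm$. Expanding $\hat s\otimes\hat s$ and using the first three moments of $s$ gives

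$$\Lambda^{\rm out}(X)=\frac{2(q+1)}{q+2}P_+L(X)-L(X)=\frac q{q+2}\mathcal A_+(X)-\mathcal A_-(X),$$

where $\mathcal A_\pm(X)=P_\pm\big(\operatorname{tr}(X)\,\mathbb I+2X\otimes\mathbb I\big)P_\pm$. These maps are CP and multiply the trace by $(q\pm1)(q+2)/2$. The cost is therefore

$$\frac{q(q+1)}2+\frac{(q-1)(q+2)}2=\beta.$$

Next, $\Lambda^{\rm in}$ is $q$ times the adjoint of $\Lambda^{\rm out}$. With $Y_\pm=P_\pm YP_\pm$, it follows that $\Lambda^{\rm in}+\Lambda^0=\Lambda_+-\Lambda_-$, where

$$\Lambda_+(Y)=\frac{q^2}{q+2}\big(\operatorname{tr}(Y_+)\,\mathbb I+2\operatorname{tr}_2Y_+\big)+\operatorname{tr}(Y_+)\,\mathbb I,$$

$$\Lambda_-(Y)=(q-1)\operatorname{tr}(Y_-)\,\mathbb I+2q\operatorname{tr}_2Y_- .$$

Both maps are CP, and $\operatorname{tr}\Lambda_\pm(Y)=\alpha\operatorname{tr}Y_\pm$. Their sum is thus $\alpha$ times a channel. ∎

For a qubit, $\Lambda^{\rm in}$ alone multiplies the traces of the two sectors by $4$ and $-8$. Adding $\Lambda^0$ changes these factors to $6$ and $-6$. The next proof shows that this addition is allowed.

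**Lemma 3.** *For every $S$,*

$$\mathbb Eh_S^2\le\prod_{e\text{ inside }S}(\alpha_e\beta_e-q_e)\prod_{e\text{ out of }S}\beta_e\prod_{e\text{ into }S}\alpha_e\le\prod_{v\in S}w_v.$$

*Proof.* Build a circuit with one copy of each operation in $S$ and two copies of each operation outside $S$. Join the operations outside $S$ by ordinary wires within each copy. Place $\Lambda^{\rm int}$ on the cut wires inside $S$. Place $\Lambda^{\rm out}$ on each wire leaving $S$, sending its two outputs to the two copies. Place $\Lambda^{\rm in}$ on each wire entering $S$, taking one input from each copy. The new circuit inherits the time order of the original, so it is acyclic.

Let $W(x,y,y')$ be its output weights. By (3) and Lemma 1,

$$\mathbb Eh_S^2=\sum_{x,y,y'}f(x,y)f(x,y')\,W(x,y,y').\tag{4}$$

Call a wire map *elementary* if it has one of the forms

$$X\mapsto\operatorname{tr}(PX)\,Q,\qquad X\mapsto\operatorname{tr}(PX)\,H\otimes H,\qquad Y\mapsto\operatorname{tr}(Y(H\otimes H))\,Q,$$

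with $P,Q\ge0$ and $H$ Hermitian. If all the placed maps are elementary, the circuit factorizes as $W=p(x)u(y)u(y')$, with $p\ge0$ and $u$ real. The right side of (4) is then

$$\sum_xp(x)\Big(\sum_yf(x,y)u(y)\Big)^2\ge0.$$

Each of $\Lambda^{\rm int},\Lambda^{\rm out},\Lambda^{\rm in},\Lambda^0$ is a nonnegative combination of elementary maps. By multilinearity, replacing every $\Lambda^{\rm in}$ by $\Lambda^{\rm in}+\Lambda^0$ cannot decrease the right side of (4).

After this replacement, write each placed map as $\Lambda_+-\Lambda_-$ using Lemma 2. Expanding shows that $|W|$ is at most the weight obtained with $\Lambda_++\Lambda_-$ on each wire. That circuit consists of scaled channels, so its weights sum to the product of the costs. Since $|f|\le1$, this proves the first inequality. The second follows from $\alpha\beta-q\le\alpha\beta$. ∎

**Theorem 1.** *For every circuit, every division into fragments, and every $f$ with $|f|\le1$,*

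$$\operatorname{Var}\hat\theta\le\prod_{v=1}^K\Big(1+\frac{w_v}{N_v}\Big)-1.$$

*Hence Problem 1 can be solved with at most $7\epsilon^{-2}\big(\sum_v\sqrt{w_v}\big)^2$ independent runs, without ancillas.*

*Proof.* We use the standard covariance count for U-statistics. Two combinations that share their records exactly on $S$ have covariance $\operatorname{Var}h_S$. Such pairs form at most a fraction $\prod_{v\in S}N_v^{-1}$ of all pairs. Therefore

$$\operatorname{Var}\hat\theta\le\sum_{S\ne\emptyset}\frac{\operatorname{Var}h_S}{\prod_{v\in S}N_v},\tag{5}$$

and Lemma 3 gives the variance bound.

Take $N_v=\lceil6\epsilon^{-2}\sqrt{w_v}\sum_u\sqrt{w_u}\rceil$. Then $\sum_vw_v/N_v\le\epsilon^2/6$, so the variance is at most $e^{\epsilon^2/6}-1\le\epsilon^2/5$. Chebyshev's inequality completes the proof. ∎

When $f$ is a product over fragments, $\hat\theta$ is the contraction of a tensor network on the fragment graph. For qubit wires the bond dimension is $4$, because $\kappa(s,t)=\sum_P\operatorname{tr}(P\hat s)\operatorname{tr}(P\hat t)$ over the four Pauli matrices. The contraction is then the same as in [3].

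### B. Optimality of Pauli Cutting

Let $O$ be a $k$-qubit observable with $\|O\|=1$ and a unit eigenvector $\psi$ of eigenvalue $1$. Put $m=\lfloor K/2\rfloor$, and consider $m$ pairs of fragments, with an idle fragment if $K$ is odd. In each pair, a *source* sends $\psi$ to a *sink*. The sink measures $\{(\mathbb I\pm\lambda O)/2\}$ and outputs the sign. Let $f$ be the product of the signs, so that $\theta=\lambda^m$.

**Lemma 4.** *Let $\epsilon\le1/8$. Suppose a protocol solves Problem 1 on these circuits for all $\lambda\in[0,1]$. Suppose it feeds the sinks only pure states $t$ with $\operatorname{tr}(Ot)^2\le2/3$. Then, at $\lambda=1$,*

$$\mathbb E\sum_{\text{sink runs}}\operatorname{tr}(Ot)^2\ge\frac{m^2}{216\,\epsilon^2}.$$

*Proof.* Compare $\lambda=1$ with $\lambda'=1-4\epsilon/m$. Since $\lambda'^m\le e^{-4\epsilon}\le1-3\epsilon$, the two transcript distributions have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$.

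Source runs contribute nothing to the chain rule for relative entropy. A sink run with $\mu=\operatorname{tr}(Ot)$ contributes at most its $\chi^2$ divergence,

$$\frac{(1-\lambda')^2\mu^2}{1-\lambda'^2\mu^2}\le\frac{48\,\epsilon^2\mu^2}{m^2}.$$

Summing proves the claim. ∎

**Theorem 2.** *Let $K\ge2$, $k\ge1$ and $\epsilon\le1/8$. Over circuits with $K$ black-box fragments, each touching at most $k$ cut wires, the optimal worst-case number of runs of a Pauli protocol is*

$$\Theta\big(K^26^k/\epsilon^2\big).$$

*Proof.* The upper bound is Theorem 1 with $w_v\le6^k$. For the lower bound, let $|\tau\rangle$ have Bloch vector $(1,1,1)/\sqrt3$, and take

$$O=|\tau\rangle\langle\tau^\perp|^{\otimes k}+|\tau^\perp\rangle\langle\tau|^{\otimes k}.$$

Every Pauli eigenstate $|u\rangle$ satisfies

$$|\langle u|\tau\rangle|^2|\langle u|\tau^\perp\rangle|^2=\tfrac14\big(1-\tfrac13\big)=\tfrac16.$$

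Thus $\operatorname{tr}(Ot)^2\le4\cdot6^{-k}\le2/3$ for every allowed input. By Lemma 4, at least $m^26^k/(864\epsilon^2)$ runs are needed. ∎

The case $K=2$ settles the setting of [1, Theorem 3].

**Corollary 1.** *Let $O_1,\dots,O_M$ have norm at most one. Suppose each acts on at most $k$ known qubits and is measured by a circuit of at most $F$ gates. Pauli QCQC can estimate every $\operatorname{tr}(O_j\rho)$ within $\epsilon$, with probability $1-\delta$, in time*

$$O\big(6^k(F+k)M\epsilon^{-2}\log(M/\delta)\big),$$

*from Pauli measurements on $O((14/3)^k\epsilon^{-2}\log(M/\delta))$ copies. With $4^k$ in place of $(14/3)^k$, the time bound holds with $7^k$ in place of $6^k$.*

*For $\epsilon\le1/8$ and $\delta\le1/3$, any procedure that uses the circuits as black boxes on products of Pauli eigenstates needs $\Omega(M6^k/\epsilon^2)$ runs in the worst case, even if it knows $\rho$.*

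*Proof.* Treat $\rho$ and the circuit for $O_j$ as two fragments, run $N$ and $T$ times. The same records of $\rho$ serve every $j$. By (5), Lemma 3 and the Pauli variance bound of [2],

$$\operatorname{Var}\hat\theta\le\frac{4^k}N+\frac{6^k}T+\frac{28^k}{NT}.$$

Both stated choices make this at most $\epsilon^2/5$ with suitable constants. Take a median of $O(\log(M/\delta))$ repetitions. To compute $\hat\theta$, form two weighted histograms on the $6^k$ labels and apply the $6\times6$ kernel along each coordinate. This takes $O(k(N+T+6^k))$ arithmetic operations.

For the lower bound, let $\rho=\psi$ and let all $M$ circuits be the sink of Theorem 2 with $\lambda=1$. Apply the proof of Lemma 4 with $m=1$, changing only circuit $j$. Each circuit must then be run $\Omega(6^k/\epsilon^2)$ times in expectation. ∎

This implementation stores $O(6^k)$ numbers, so it gives up the small working space of [1].

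We next ask whether other single-qubit preparations can help. Put $c=3+\sqrt5$, and let $\|W\|_{\rm prod}$ be the maximum of $|\operatorname{tr}(Wt)|$ over pure product states $t$.

**Lemma 5.** *There is a Hermitian $k$-qubit operator $O$ with $\|O\|=1$ and $\|O\|_{\rm prod}\le Ck\log(2k)\,c^{-k/2}$, where $C$ is an absolute constant.*

*Proof.* Let $w=(5-\sqrt5)/10$ and choose $p$ with $2p(1-p)=w$. Put $\mu=\operatorname{diag}(p,1-p)$ and $\nu=\operatorname{diag}(1-p,p)$. Let $\mathcal G$ be the self-adjoint map that multiplies $\mathbb I,X,Y,Z$ by $2,c,c,2(c-1)$. Draw independent complex Gaussian vectors $a,b$ with covariances $\mu^{\otimes k},\nu^{\otimes k}$, and set $W=\mathcal G^{\otimes k}(|a\rangle\langle b|)$.

The entries of $|a\rangle\langle b|$ are uncorrelated, and their variances sum to one. Also $\langle i|\mathcal G(|i\rangle\langle j|)|j\rangle=c$ for all $i,j\in\{0,1\}$. Hence $\mathbb E\langle a|W|b\rangle=c^k$.

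For a pure qubit state $t$ with third Bloch coordinate $z$, the operator $H=\mathcal G(t)$ satisfies

$$\operatorname{tr}(H\mu H\nu)=w+w(c-1)^2z^2+(1-w)\tfrac{c^2}4(1-z^2)=c,$$

because $w(c-1)^2=(1-w)c^2/4=c-w$.

Now fix a pure product state $t$. Given $a$, the variable $\operatorname{tr}(Wt)=\langle b|\mathcal G^{\otimes k}(t)|a\rangle$ is complex Gaussian. Its conditional variance is a nonnegative combination of unit exponential variables, with total weight $c^k$. By convexity,

$$\mathbb E|\operatorname{tr}(Wt)|^{2\ell}\le(\ell!)^2c^{k\ell}.$$

There are $O(k)$ points on the Bloch sphere whose convex hull contains the ball of radius $k/(k+1)$. Every pure qubit state is a signed combination of these points with total absolute weight at most $1+1/k$. So $\|W\|_{\rm prod}$ is at most $e$ times a maximum over $(O(k))^k$ fixed product states. Taking $\ell=\lceil k\log(2k)\rceil$ gives $(\mathbb E\|W\|_{\rm prod}^2)^{1/2}=O(\ell c^{k/2})$.

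Let $L$ be the largest ratio $\|V\|/\|V\|_{\rm prod}$ over nonzero matrices $V$. By Cauchy–Schwarz,

$$c^k\le L\,\mathbb E\big[\|a\|\,\|b\|\,\|W\|_{\rm prod}\big]=O(L\ell c^{k/2}).$$

Write a maximizer as $V=H_1+iH_2$ with $H_1,H_2$ Hermitian. One of them has ratio at least $L/2$, and normalizing it gives $O$. ∎

**Theorem 3.** *In the setting of Theorem 2, allow arbitrary pure product states on incoming wires and arbitrary measurements on outgoing wires.*

*(a) If $k\ge2$ and the runs and their inputs are chosen before any outcome is seen, then $\Omega(K^26^k/\epsilon^2)$ runs are still necessary.*

*(b) For all sufficiently large $k$, adaptive protocols need $\Omega\big(K^2(3+\sqrt5)^k/(\epsilon k\log k)^2\big)$ runs.*

*Proof.* For (a), replace $\tau$ in Theorem 2 by an independent Haar-random state on each of the $k$ wires. For a fixed qubit state $u$, the overlap $r=|\langle u|\tau\rangle|^2$ is uniform on $[0,1]$. Thus $r(1-r)$ is at most $1/4$ and has mean $1/6$. Every fixed product input therefore has $\operatorname{tr}(Ot)^2\le1/4$ and $\mathbb E_\tau\operatorname{tr}(Ot)^2\le4\cdot6^{-k}$. Average Lemma 4 over the choice of the $\tau$'s.

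For (b), apply Lemma 4 to the operator of Lemma 5, negated if necessary. ∎

### C. Cutting Two Fragments with Joint Measurements

We now consider two fragments, $\mathsf A$ and $\mathsf B$, and also allow cut *gates*. A cut gate is a known gate acting across the two fragments. During a run, the protocol may insert its own operations at that location.

Each run will leave a classical output and an ancilla register on $\mathbb C^D\otimes\mathbb C^{D'}$. The register may be measured in a way that depends on that output. Let $\rho_x$ and $\sigma_y$ be the subnormalized register states of the two fragments. Put $\rho=\sum_x\rho_x$ and $\sigma=\sum_y\sigma_y$, and let $\rho_1,\sigma_1$ be their marginals on $\mathbb C^D$. The target will be a large multiple of

$$\vartheta=\sum_{x,y}f(x,y)\operatorname{tr}(\rho_x\sigma_y).$$

The time ordering will supply known numbers $\lambda>0$ and $\eta\in(0,1]$ such that

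$$\rho\le\lambda\,\rho_1\otimes\mathbb I,\qquad\sigma\le\lambda^{-1}\sigma_1\otimes\mathbb I,\qquad\operatorname{tr}(\rho_1\sigma_1)\le\eta.\tag{6}$$

These inequalities also imply $\operatorname{tr}(\rho\sigma)\le\min(\lambda,\lambda^{-1})\eta\le\eta$.

In QCQC, one side takes a shadow and the other processes it on a quantum computer. We use both directions, each for a different part of $\vartheta$. The next lemma finds the two parts.

**Lemma 6.** *Assume (6). With $O(D/\eta^2)$ runs and probability $0.98$, one can find an orthonormal basis and a symmetric set of matrix positions with the following property. Let $\mathcal L$ keep the entries in this set and zero the others, and let $\mathcal L'=\mathrm{id}-\mathcal L$. Then*

$$\|\mathcal L'(A)\|_2^2\le4\eta,\qquad\|\mathcal L(B)\|_2^2\le4\eta$$

*for all Hermitian $A,B$ with $-\rho\le A\le\rho$ and $-\sigma\le B\le\sigma$.*

*Proof.* Estimate $\rho_1$ and $\sigma_1$ within $\eta$ in operator norm, and add $2\eta\mathbb I$ to each estimate. This gives positive definite $R,Q$ with

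$$\rho_1\le R\le\rho_1+3\eta\mathbb I,\qquad\sigma_1\le Q\le\sigma_1+3\eta\mathbb I.$$

The Fuchs–Caves operator

$$G_1=R^{-1/2}\big(R^{1/2}QR^{1/2}\big)^{1/2}R^{-1/2}$$

is positive definite and satisfies $G_1RG_1=Q$. Work in an eigenbasis of $G=G_1\otimes\mathbb I$, with eigenvalues $g_i$.

Since $\operatorname{tr}[(\rho+A)G(\rho-A)G]\ge0$, we have

$$\sum_{i,j}g_ig_j|A_{ij}|^2=\operatorname{tr}(AGAG)\le\operatorname{tr}(\rho G\rho G)\le\lambda\operatorname{tr}(\rho_1G_1RG_1)=\lambda\operatorname{tr}(\rho_1Q)\le4\lambda\eta.$$

The same argument with $G^{-1}$ gives

$$\sum_{i,j}\frac{|B_{ij}|^2}{g_ig_j}\le\lambda^{-1}\operatorname{tr}(\sigma_1R)\le\frac{4\eta}{\lambda}.$$

The set of positions with $g_ig_j\le\lambda$ has the required property. ∎

**Lemma 7.** *Assume (6). Then $\vartheta$ can be estimated within $\xi\in(0,1]$, with probability $0.9$, using*

$$O\big(D/\eta^2+\eta/\xi^2+\sqrt{DD'}/\xi\big)$$

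*runs.*

*Proof.* Apply Lemma 6 and condition on its success. Both $\mathcal L$ and $\mathcal L'$ are self-adjoint and preserve Hermiticity, so

$$\vartheta=\sum_{x,y}f(x,y)\operatorname{tr}(\mathcal L(\rho_x)\sigma_y)+\sum_{x,y}f(x,y)\operatorname{tr}(\rho_x\mathcal L'(\sigma_y)).$$

We estimate the first sum. The second is treated in the same way, exchanging the two fragments and the two maps.

Define $A_y=\sum_xf(x,y)\rho_x$ and $B_x=\sum_yf(x,y)\sigma_y$. These satisfy the hypotheses of Lemma 6. Run $\mathsf A$ a total of $N$ times, with a random Clifford measurement of the register. If needed, pad the register to a dimension $d\le2DD'$ that is a power of two. From the records $(x_i,\hat s_i)$, form

$$\hat A_y=\frac1N\sum_if(x_i,y)\,\hat s_i,\qquad\text{so that}\quad\mathbb E\hat A_y=A_y.$$

Then run $\mathsf B$ a total of $N$ times. When its output is $y$, measure the observable $\mathcal L(\hat A_y)$ on its register. The average result is an unbiased estimate of the first sum. We bound its variance by conditioning on the records of $\mathsf A$.

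The conditional mean is $\frac1N\sum_i\operatorname{tr}(\hat s_i\mathcal L(B_{x_i}))$. By (2) and Lemma 6, its variance is at most $16\eta/N$.

The expected conditional variance is at most $\frac1N\sum_y\operatorname{tr}(\sigma_y\,\mathbb E[\mathcal L(\hat A_y)^2])$. By independence of the records,

$$\mathbb E[\mathcal L(\hat A_y)^2]\le\mathcal L(A_y)^2+\tfrac1N\mathbb E[\mathcal L(\hat s_1)^2].$$

For the first term, write $A_y=\rho^{1/2}C\rho^{1/2}$ with $\|C\|\le1$, which shows that $A_y^2\le\rho$. Therefore

$$\mathcal L(A_y)^2\le2A_y^2+2\mathcal L'(A_y)^2\le2\rho+8\eta\mathbb I.$$

Its total contribution to the sum over $y$ is at most $10\eta$.

For the second term, let $v$ be a unit vector. For each basis vector $|j\rangle$ we have $\langle j|\mathcal L(\hat s_1)|v\rangle=\langle j|\hat s_1|v_j\rangle$, where $v_j$ is $v$ with some coordinates set to zero. Applying (2) for each $j$ gives $\mathbb E[\mathcal L(\hat s_1)^2]\le4d\,\mathbb I$.

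The total variance is thus at most $26\eta/N+4d/N^2$. Chebyshev's inequality completes the proof. ∎

**Theorem 4.** *Suppose two fragments are joined by $k$ cuts, each a qubit wire or a CNOT gate, at arbitrary times and in either direction. Problem 1 can be solved with $O(2^{3k/2}/\epsilon^2)$ runs, using at most $k$ extra qubits and adaptive joint measurements on a $k$-qubit register.*

*Proof.* Each cut gives each fragment one register qubit, which is left untouched until the end of the run.

- For a wire, the sender keeps the outgoing qubit. The receiver feeds in half of a Bell pair and keeps the other half.
- For a CNOT, the control side copies its qubit into its register in the computational basis. The target side prepares its register qubit in $|+\rangle$ and uses it as the control of a CNOT onto the target.

In both cases, contracting the two register qubits with $\sqrt2(\langle00|+\langle11|)$ restores the cut operation.

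Let $\sigma_y$ be the *transpose* of the register state of $\mathsf B$. Any measurement of $\sigma_y$ can be performed by transposing its effects. The uncut circuit then has

$$\Pr(x,y)=2^k\operatorname{tr}(\rho_x\sigma_y),\qquad\text{so}\quad\theta=2^k\vartheta.$$

Let $\mathbb C^D$ hold the earliest $j=\lfloor k/2\rfloor$ cuts. Later operations do not change the marginals $\rho_1,\sigma_1$. Apply the same formula to the circuit stopped after cut $j$, with its outputs discarded. This gives $\operatorname{tr}(\rho_1\sigma_1)=1/D$.

To obtain the operator inequalities in (6), let $\omega$ and $\omega'$ be the register marginals of one fragment just before and just after a cut.

- For a sender, $\omega'\le2\,\omega\otimes\mathbb I$. Indeed, averaging $\omega'$ over the four Pauli conjugations of the new qubit gives $\omega\otimes\mathbb I/2$.
- For a receiver, $\omega'=\frac12\,\omega\otimes\mathbb I$.
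- For a control, $\omega'$ is block diagonal, with positive blocks summing to $\omega$. So $\omega'\le\omega\otimes\mathbb I$.
- For a target, both diagonal blocks equal $\omega/2$. A positive $2\times2$ block matrix is at most twice its block diagonal, so $\omega'\le\omega\otimes\mathbb I$.

At each cut, the factors of the two fragments multiply to one. Iterating over the later cuts proves (6), with $\eta=1/D$ and with $\lambda$ determined by the wiring. Transposition preserves these inequalities.

Now apply Lemma 7 with $\xi=\epsilon2^{-k}$. The number of runs is

$$O\Big(D^3+\frac{4^k}{D\epsilon^2}+\frac{2^{3k/2}}\epsilon\Big)=O\big(2^{3k/2}/\epsilon^2\big).\qquad∎$$

For general gates, write each cut gate as $U_e=\sum_ic_{e,i}V_{e,i}\otimes W_{e,i}$, with $c_{e,i}\ge0$ and local unitaries $V_{e,i},W_{e,i}$. Define

$$\Gamma_e=\Big(\sum_ic_{e,i}\Big)^2,\qquad\Gamma=\prod_e\Gamma_e.$$

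For two-qubit gates, the Cartan decomposition gives $1\le\Gamma_e\le4$, and the optimal norm of a joint QPD is $2\Gamma-1$ [7], [8].

**Theorem 5.** *Suppose two fragments are joined only by unitary gates with $\Gamma_e\le4$, at arbitrary times. Problem 1 can be solved with $O(\Gamma^{3/2}/\epsilon^3)$ runs, using $O(\log(2\Gamma/\epsilon))$ ancillas and adaptive joint measurements on them.*

*Proof.* For the analysis, purify the local operations. The circuit becomes a unitary $U_2U_1$ on a product vector $\psi$. Choose the splitting time so that the products $\gamma_1,\gamma_2$ of the $\Gamma_e$ in the two parts satisfy $\sqrt\Gamma/4\le\gamma_1\le\sqrt\Gamma$.

Expanding the cut gates gives $U_l=\sqrt{\gamma_l}\,\mathbb E[V\otimes W]$, where a random *branch* selects term $i$ at gate $e$ with probability proportional to $c_{e,i}$. Sample $m_l=\lceil C\gamma_l/\epsilon^2\rceil$ branches, and let $\tilde U_l$ be $\sqrt{\gamma_l}$ times their average. For any vector $\phi$ independent of these samples,

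$$\mathbb E\|(\tilde U_l-U_l)\phi\|^2\le\gamma_l\|\phi\|^2/m_l.$$

Apply this first to $\psi$ and then to $\tilde U_1\psi$. For a large constant $C$, with probability $0.98$,

$$\|\tilde U_1\psi\|\le2,\qquad\|\tilde U_2\tilde U_1\psi-U_2U_1\psi\|\le\epsilon/5.$$

The expectation of $f$ in the unnormalized vector $\tilde U_2\tilde U_1\psi$ is then within $\epsilon/2$ of $\theta$.

Give each fragment a register $\mathbb C^{m_1}\otimes\mathbb C^{m_2}$ in uniform superposition. During part $l$, let the $l$th factor select the sampled branch whose local unitaries are inserted at the cuts. The fragment's own gates need no control.

Contracting the two copies of factor $l$ with $\sum_i\langle ii|$ produces $\tilde U_l/\sqrt{\gamma_l}$. With the transpose convention of Theorem 4, this gives

$$|\Gamma\vartheta-\theta|\le\epsilon/2,\qquad\operatorname{tr}(\rho_1\sigma_1)=\|\tilde U_1\psi\|^2/\gamma_1\le4/\gamma_1.$$

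All $m_2$ diagonal blocks of $\rho$ equal $\rho_1/m_2$. A positive matrix with $m_2$ diagonal blocks is at most $m_2$ times its block diagonal. Hence $\rho\le\rho_1\otimes\mathbb I$, and likewise for $\sigma$.

Apply Lemma 7 with $\lambda=1$, $\eta=\min(1,4/\gamma_1)$ and $\xi=\epsilon/(2\Gamma)$. The number of runs is

$$O\Big(\frac{\gamma_1^3}{\epsilon^2}+\frac{\Gamma^2}{\gamma_1\epsilon^2}+\frac{\Gamma^{3/2}}{\epsilon^3}\Big)=O\big(\Gamma^{3/2}/\epsilon^3\big).\qquad∎$$

**Corollary 2.** *Let $H=H_{\mathsf A}+H_{\mathsf B}+\sum_jJ_jP_j\otimes Q_j$, with Pauli strings $P_j,Q_j$, and let $J=\sum_j|J_j|$. Evolve a product state for time $t$ and measure each side. The mean of any $[-1,1]$-valued function of the outcomes can be estimated within $\epsilon$ using $O(e^{3Jt}/\epsilon^3)$ runs of the separate systems, with the resources of Theorem 5.*

*Proof.* Use a first-order product formula with step $\Delta$, small enough that the mean changes by at most $\epsilon/2$. Each coupling gate has

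$$\Gamma_e=(|\cos J_j\Delta|+|\sin J_j\Delta|)^2\le\min\big(2,e^{2|J_j|\Delta}\big).$$

Hence $\Gamma\le e^{2Jt}$, and Theorem 5 applies. ∎

At constant accuracy, this improves the overhead $e^{4Jt}$ of [8].

## IV. Conclusion

Reusing classical records, as QCQC does, lowers the number of runs in circuit cutting below the overhead of the optimal quasiprobability decompositions. For Pauli cuts of black-box fragments, the worst-case cost is $\Theta(K^26^k/\epsilon^2)$, and independent runs attain it. For two fragments with ancillas and adaptive joint measurements, the exponent falls from $2$ to at most $3/2$ for wires and for two-qubit gates.

Two questions remain open here. The optimal base for adaptive product-state preparations lies between $3+\sqrt5$ and $6$. We also do not know whether $\Gamma^{3/2}$ runs are necessary for gate cuts.

## References

[1] Z. Honjani and M. Heidari, "Improved classical shadow tomography using quantum computation," arXiv:2505.14953, 2025.

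[2] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics*, vol. 16, 2020.

[3] T. Peng, A. W. Harrow, M. Ozols, and X. Wu, "Simulating large quantum circuits on a small quantum computer," *Phys. Rev. Lett.*, vol. 125, 2020.

[4] L. Brenner, C. Piveteau, and D. Sutter, "Optimal wire cutting with classical communication," arXiv:2302.03366.

[5] H. Harada, K. Wada, and N. Yamamoto, "Doubly optimal parallel wire cutting without ancilla qubits," *PRX Quantum*, vol. 5, 2024.

[6] C. Piveteau and D. Sutter, "Circuit knitting with classical communication," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[7] L. Schmitt, C. Piveteau, and D. Sutter, "Cutting circuits with multiple two-qubit unitaries," *Quantum*, vol. 9, 2025.

[8] A. W. Harrow and A. Lowe, "Optimal quantum circuit cuts with application to clustered Hamiltonian simulation," arXiv:2403.01018.

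[9] "Practical quantum circuit knitting: fewer cuts, faster compilation, and optimal techniques," arXiv:2612.26316, 2026.

[10] M. A. Perlin, Z. H. Saleem, M. Suchara, and J. C. Osborn, "Quantum circuit cutting with maximum-likelihood tomography," *npj Quantum Information*, vol. 7, 2021.

[11] D. T. Chen, Z. H. Saleem, and M. A. Perlin, "Quantum circuit cutting for classical shadows," arXiv:2212.00761.

[12] A. Lowe et al., "Fast quantum circuit cutting with randomized measurements," *Quantum*, vol. 7, 2023.

[13] H. Harada, K. Wada, N. Yamamoto, and S. Endo, "Learning enables exponential-to-polynomial sampling overhead scaling in quantum divide-and-conquer for tree-structured circuits," arXiv:2512.19623.

[14] A. Anshu, Z. Landau, and Y. Liu, "Distributed quantum inner product estimation," in *Proc. STOC*, 2022.

[15] Z. Huang, K. Wang, and P. Xu, "Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements," arXiv:2605.14256, 2026.

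[16] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, "Sublinear copies suffice for fidelity estimation with Pauli measurements," arXiv:2609.35547, 2026.

[17] L. Gurvits and H. Barnum, "Better bound on the exponent of the radius of the multipartite separable ball," *Phys. Rev. A*, vol. 72, 2005.

[18] C. A. Fuchs and C. M. Caves, "Mathematical techniques for quantum communication theory," *Open Syst. Inf. Dyn.*, vol. 3, 1995.

[19] S. Bravyi et al., "Simulation of quantum circuits by low-rank stabilizer decompositions," *Quantum*, vol. 3, 2019.

[20] R. Kueng and D. Gross, "Qubit stabilizer states are complex projective 3-designs," arXiv:1510.02767.

[21] M. Guţă, J. Kahn, R. Kueng, and J. A. Tropp, "Fast state tomography with optimal error bounds," *J. Phys. A*, vol. 53, 2020.
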